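\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\newtheorem{mydef}{Definition}
\newtheorem{myprob}{Problem}
\newtheorem{mythm}{Theorem}
\newtheorem{mypro}{Proposition}
\newtheorem{mylem}{Lemma}
\newtheorem{mycol}{Corollary}
\newcommand{\Est}{\hat{\mathcal{E}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Enforcing Instant Pre-Opacity: Undecidable in General, Ackermann-Complete for Tasks with Transient Secrets and Public Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-event system is instant pre-opaque if an intruder can never name, $K$ or more steps ahead, an instant at which the system will surely be in a secret state. For plants with unobservable events, existing synthesis methods enforce this property only over a finite prediction horizon. We study the unbounded horizon for deterministic supervisors whose policy and sensors are public. We prove that supervisor existence is undecidable, even when the supervisor and the intruder observe the same two events and only one event is controllable. When their observations coincide, we locate the boundary: for fixed sets of controllable and observable events, the problem is decidable if and only if all controllable events are observable or at most one event is observable. With observable control it is coNEXPTIME-complete. Still under equal observations, it is decidable for transient secrets, meaning that no secret state lies on a cycle, and enforceability of trajectory pre-opacity is decidable in exponential time. We then require the system to complete a reachability task, and allow the intruder to have additional sensors. For transient secrets this problem is decidable and Ackermann-complete. The lower bound needs only one additional sensor and holds when the secret is the moment of completion. Without additional sensors, that case is in EXPTIME.
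\end{abstract}

\begin{IEEEkeywords}
Discrete-Event Systems, Pre-Opacity, Supervisory Control, Undecidability
\end{IEEEkeywords}

\section{Introduction}
Opacity of a discrete-event system (DES) asks that an eavesdropper never become certain of a secret. When a plant is not opaque, a supervisor may restrict its behavior so that the closed loop is. For secrets about the present, and under suitable relations between the observations of the two parties, such a supervisor can be computed from a finite space of state estimates \cite{dubreil,uniform}. The same approach extends to secrets about the past; see the overview \cite{overview}.

Yang and Yin \cite{yangyin} introduced \emph{pre-opacity} for secrets about the future. They distinguished two requirements.
\begin{itemize}
\item Instant pre-opacity: the intruder cannot name an instant, at least $K$ steps ahead, at which the state will be secret.
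\item Trajectory pre-opacity: the intruder cannot be sure that a secret state will be visited $K$ or more steps from now.
\end{itemize}
They gave verification algorithms for both and posed supervisor synthesis as an open direction. The difficulty is that the safety of a present observation depends on control decisions arbitrarily far in the future.

As an example, consider a robot that is either loaded or empty, and that reaches its target after two hidden commands. Each command ends with the same public beacon signal. Command $a$ takes two steps when the robot is empty and three when it is loaded. For command $b$ the durations are exchanged. An intruder knows the plan but not the load. Under the plan $ab$, it knows from the start that the robot arrives at instant $5$. Under the plan $aa$, the remaining time is first $4$ or $6$, and then $2$ or $3$, so the arrival cannot be timed. The supervisor must therefore keep track of differences in elapsed time between executions that look alike. In longer plans these differences are unbounded.

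We show that this obstacle cannot be removed in general, and we solve the synthesis problem on the other side of the boundary. Throughout, supervisors are deterministic, and the intruder knows the supervisor and observes at least what it observes. Our results are as follows.
\begin{enumerate}
\item Enforceability of instant pre-opacity is undecidable for every $K$, even with equal observations, one controllable event and two observable events. Existence of a finite-state solution is also undecidable. Some plants have solutions but no computable solution (Theorem~\ref{thm:undec}).
\item With equal observations and fixed sets of controllable and observable events, the problem is decidable exactly when control is observable or at most one event is observable (Theorem~\ref{thm:dich}). With observable control it is coNEXPTIME-complete (Theorem~\ref{thm:obs}).
\item With equal observations, the problem is decidable if no secret state lies on a cycle (Theorem~\ref{thm:trans}). For trajectory pre-opacity it is in EXPTIME, with no restriction on the secret (Theorem~\ref{thm:traj}).
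\item If every run must complete a reachability task and no secret state lies on a cycle, then enforcing instant pre-opacity is Ackermann-complete (Theorems~\ref{thm:upper} and~\ref{thm:lower}). When the secret is the moment of completion, the problem is in EXPTIME for equal observations (Theorem~\ref{thm:exp}), and one extra intruder sensor makes it Ackermann-hard.
\end{enumerate}

The closest earlier works are \cite{chen} and \cite{cui}. Chen, Yang, Mangharam and Yin \cite{chen} synthesize controllers that hide the completion time of a task. In their model the two parties have the same observation and every step produces an output, so one prediction distance suffices. Cui, Chen, Giua and Yin \cite{cui} allow unobservable events, but restrict predictions to a given finite horizon. Our first result shows that no computable choice of this horizon captures the original notion. Our fourth treats the question of \cite{chen} with unobservable steps and a better-informed intruder.

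Simultaneous visits by all paths are also studied in model checking \cite{sync}. Execution-time opacity of timed automata is a different property, in which the intruder observes only a duration. Its control problem is undecidable for unrestricted dense-time strategies \cite{andre}, and its verification is coNEXPTIME-complete \cite{depernet}. Our plants are untimed finite automata. Proof techniques taken from other work are credited where they are used.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:prob} states the problems. Section~\ref{sec:undec} proves undecidability, Section~\ref{sec:dec} treats the decidable cases, and Section~\ref{sec:task} adds tasks. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{System Model}
A plant is a finite automaton $G=(X,E,f,X_0)$ with a partial transition function $f:X\times E\to X$ and a nonempty set $X_0$ of initial states. Every state has an outgoing transition. We write $n=|X|$. The secret states form a set $X_S\subseteq X$, and the controllable events form a set $E_c\subseteq E$.

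The intruder observes $E_o\subseteq E$. The supervisor observes $E_s$, and we always assume that its sensors are public:
\[
E_s\subseteq E_o .
\]
The natural projections onto $E_o$ and $E_s$ are $P$ and $P_s$. An event outside $E_o\cup E_c$ is \emph{silent}. In constructions, different silent transitions from one state carry different silent events. We write $\beta\prec\beta'$ if $\beta$ is a proper prefix of $\beta'$.

A \emph{supervisor} is a map $S:E_s^*\to\Gamma$, where $\Gamma=\{\gamma\subseteq E:E\setminus E_c\subseteq\gamma\}$. It is \emph{finite-state} if a finite automaton with outputs computes it. A \emph{path from $(x,\beta)$} is a sequence $x_0\sigma_1x_1\sigma_2\cdots$ with $x_0=x$ and
\[
x_i=f(x_{i-1},\sigma_i),\qquad \sigma_i\in S(\beta P_s(\sigma_1\cdots\sigma_{i-1})).
\]
Its state at \emph{instant} $m$ is $x_m$. A \emph{run} is an infinite path. For $q\subseteq X$, a path from $(q,\beta)$ is a path from some $(x,\beta)$ with $x\in q$. Paths from $(X_0,\epsilon)$ are \emph{closed-loop} paths. We call $S$ \emph{live} if every finite closed-loop path can be extended.

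\subsection{Intruder Model and Pre-Opacity}
For $\alpha\in E_o^*$, the estimate $\Est_S(\alpha)$ consists of the last states of those closed-loop paths with projection $\alpha$ that are empty or end with an event of $E_o$. We call $\alpha$ \emph{feasible} if $\Est_S(\alpha)\ne\emptyset$. The supervisor's estimate $q_S(\beta)$, for $\beta\in E_s^*$, is defined in the same way with $E_s$ in place of $E_o$. A string $\beta$ with $q_S(\beta)\neq\emptyset$ is a \emph{node}, of \emph{depth} $|\beta|$. The nodes form a finitely branching tree. A run from the node $\beta$ is a run from $(q_S(\beta),\beta)$.

Let $\mathrm{sec}(\rho)$ be the set of instants at which a run $\rho$ is in $X_S$. The \emph{certain instants} of $(q,\beta)$ are
\[
C_S(q,\beta)=\bigcap\{\mathrm{sec}(\rho):\rho\text{ is a run from }(q,\beta)\}.
\]

\begin{mydef}[Pre-opacity \cite{yangyin}]\label{def:pre}
Let $S$ be live. A feasible observation $\alpha$ is \emph{safe} if $C_S(\Est_S(\alpha),P_s(\alpha))$ contains no $m\ge K$. The closed loop is
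\begin{itemize}
\item \emph{$K$-step instant pre-opaque} if every feasible $\alpha$ is safe;
\item \emph{$K$-step trajectory pre-opaque} if, for every feasible $\alpha$, some run from $(\Est_S(\alpha),P_s(\alpha))$ has no secret instant $m\ge K$.
\end{itemize}
\end{mydef}

The definitions in \cite{yangyin} use finite continuations. They agree with the above by liveness and K\"onig's lemma. As in \cite{yangyin,cui}, instants count all events, observed or not.

\section{Pre-Opacity Enforcement Problems}\label{sec:prob}

\subsection{Definitions of the Problems}

\begin{myprob}[Enforcement]\label{p:1}
Given $G$, $X_S$, $E_c$, $E_s=E_o$ and $K$, decide whether some live supervisor makes the closed loop $K$-step instant pre-opaque.
\end{myprob}

A solution of Problem~\ref{p:1} may simply avoid the secret forever. The next problem obliges the system to finish its work. A \emph{goal set} is a set $X_F\subseteq X\setminus X_S$ that no transition leaves. A supervisor is \emph{completing} if it is live and every closed-loop run enters $X_F$.

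\begin{myprob}[Enforcement with a task]\label{p:2}
Given $G$, $X_S$, $E_c$, $E_s\subseteq E_o$, $K$ and a goal set $X_F$, decide whether some completing supervisor makes the closed loop $K$-step instant pre-opaque.
\end{myprob}

In upper bounds, $K$ is written in binary. All lower bounds hold for every fixed $K$.

\begin{mydef}
The secret is \emph{transient} if no state of $X_S$ lies on a cycle of $G$. It is an \emph{arrival secret} if a transition from a state $x\notin X_F$ enters $X_F$ exactly when $x\in X_S$.
\end{mydef}

For a transient secret, every run has at most $n$ secret instants. Arrival secrets are transient. They express that the completion time is to be hidden, as in \cite{chen}.

\subsection{Basic Properties}
One can decide whether a given finite-state supervisor solves either problem. Indeed, one forms its product with $G$, checks liveness and completion on this finite graph, and applies the verification algorithm of \cite{yangyin}.

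A \emph{horizon-$M$ solution} is a live supervisor under which no feasible observation has a certain instant in $[K,M]$.

\begin{mypro}\label{pro:compact}
Unsolvability of Problem~\ref{p:1} is semi-decidable. An instance is solvable if and only if it has a horizon-$M$ solution for every $M$.
\end{mypro}
\begin{proof}
A \emph{defect of size at most $D$} is either a closed-loop path with at most $D$ observed events that cannot be extended, or a feasible $\alpha$ and an $m\geq K$, with $|\alpha|+m\le D$, such that all paths of length $m$ from $(\Est_S(\alpha),\alpha)$ end in $X_S$. Solutions are exactly the supervisors without defects.

The presence of a defect of size at most $D$ can be decided from the finitely many decisions on strings of length at most $D$. By K\"onig's lemma, there is no solution if and only if, for some $D$, every choice of these decisions has such a defect. This proves the first claim. The second follows because a horizon-$M$ solution has no defect of size at most $M$.
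\end{proof}

\section{Undecidability of Enforcing Instant Pre-Opacity}\label{sec:undec}

We make the supervisor choose an infinite word. Two hidden executions read this word at different speeds, and safety of the empty observation compares what they produce. A third component makes the later observations safe without disturbing this comparison.

\subsection{Computations as Word Equations}
We use the classical encoding of Turing machines behind the Post correspondence problem and its infinite version \cite{ruohonen,finkel}. We recall it because we need the solutions themselves.

Let $\mathcal M$ be a possibly nondeterministic machine with a one-way infinite tape, which never moves off the left end. A configuration is a word $ypy'$, where $p$ is the state and the first symbol of $y'$ is scanned. The initial configuration $\kappa_0$ consists of the initial state alone. If $y'$ is empty, the next step appends a blank $\sqcup$. Let $A=\{1,\dots,r\}$ index the following pairs $(g(a),h(a))$:
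\begin{itemize}
\item $(b,b)$ for each tape symbol $b$, and $(\#,\#)$;
\item $(pb,b'p')$ for each right move;
\item $(b''pb,p'b''b')$ for each left move and tape symbol $b''$;
\item $(p\#,p{\sqcup}\#)$ for each state $p$.
\end{itemize}
Extend $g,h$ to morphisms, put $z=\kappa_0\#$, and consider
\begin{equation}\label{eq:word}
g(w)=z\,h(w),\qquad w\in A^\omega .
\end{equation}

\begin{mylem}\label{lem:word}
The words $g(w)$, where $w$ solves \eqref{eq:word}, are exactly the infinite computations $\kappa_0\#\kappa_1\#\cdots$ of $\mathcal M$. If $\mathcal M$ is deterministic, then \eqref{eq:word} has an ultimately periodic solution if and only if $\mathcal M$ repeats a configuration.
\end{mylem}
\begin{proof}
Suppose $g(w)=\kappa\#h(w)$ for a configuration $\kappa$. Since $\#$ occurs in a word $g(a)$ only at the end, $w=w_0w'$ with $g(w_0)=\kappa\#$. Exactly one pair in $w_0$ contains a state, and the others copy symbols. Hence $h(w_0)=\kappa'\#$ for a successor $\kappa'$ of $\kappa$, and cancellation gives $g(w')=\kappa'\#h(w')$. Induction yields a computation. Conversely, each step of a computation gives such a block $w_0$, and the concatenated blocks solve \eqref{eq:word}.

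If $\mathcal M$ is deterministic, then $\kappa$ determines $w_0$. So a repeated configuration makes $w$ ultimately periodic. If $w$ is ultimately periodic, then so is $g(w)$. The configurations then have bounded length, and one repeats.
\end{proof}

From now on, replace the symbols in $g(a)$, $h(a)$ and $z$ by distinct binary words of equal length, each containing exactly one $1$. Then \eqref{eq:word} is equivalent to the bitwise inequality
\begin{equation}\label{eq:bits}
g(w)_j\le (z\,h(w))_j\quad\text{for all }j\ge1 .
\end{equation}

\subsection{Construction of the Plant}
Let $E=\{c,u,o,e\}$, $E_c=\{c\}$ and $E_s=E_o=\{o,e\}$. Put $\Lambda=K+2r+2$. The instants $j\Lambda-1$, $j\ge1$, are the \emph{test instants}; all of them are at least $K$. The plant $G_{\mathcal M}$ has the following parts.

\emph{Decoy.} This is a cycle $y_0,\dots,y_{\Lambda-1}$ of $o$-transitions in which only $y_{\Lambda-1}$ is secret, together with a non-secret state $y'$ and a transition $y'\xrightarrow{u}y_1$. Both $y_0$ and $y'$ are initial. The decoy has two properties.
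\begin{enumerate}[(D1)]
\item Both runs from its initial states are secret exactly at the test instants.
\item Every observation $o^k$ with $k\geq 1$ is safe.
\end{enumerate}
For (D2), note that the estimate contains $y_k$ and $y_{k+1}$, with indices modulo $\Lambda$. The runs from these states are never secret at the same instant.

\emph{Sink and alarm.} These are two secret states. The sink has only an $o$-loop, and the alarm has only an $e$-loop.

\emph{The $g$-worker.} It operates in rounds, and the state that starts a round is initial. A round begins with slots $1,\dots,r$. In each slot the worker executes $c$ or $u$, and then $o$. It remembers whether it has executed $c$ in no slot, in exactly one slot $a$, or in several slots. The last $o$ leads to the sink in the first case, and to the alarm in the third. In the second case, a path of $u$-transitions follows and returns to the start, so that the whole round has $\Lambda|g(a)|$ steps. On this path, the state at offset $j\Lambda-1$ of the round is non-secret if $g(a)_j=0$. All other states of the worker are secret.

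\emph{The $h$-worker.} It is built in the same way from $h$, except that the non-secret states correspond to bits equal to $1$. Its initial state begins a path of $\Lambda|z|$ transitions labeled $u$ that leads to the first round. On this path the state at instant $j\Lambda-1$ is non-secret if $z_j=1$, and all other states are secret.

The plant is deterministic and has no unobservable cycle. Every supervisor is live. For a supervisor $S$, let
\[
A_t=\{a\in A: c\in S(o^{tr+a-1})\},\qquad t\ge0 .
\]
This is the set of slots of round $t$ in which $c$ is enabled, for either worker.

\begin{mylem}\label{lem:red}
$S$ solves Problem~\ref{p:1} for $G_{\mathcal M}$ if and only if every $A_t$ is a singleton $\{a_t\}$ and $w=a_0a_1\cdots$ solves \eqref{eq:word}.
\end{mylem}
\begin{proof}
Suppose that some $A_t$ is not a singleton, and take the first such $t$. If $|A_t|\ge2$, a worker can reach round $t$ and enter the alarm. An observation ending in $e$ is then feasible. Its estimate contains only the alarm, so it is unsafe. If $A_t=\emptyset$, all runs of both workers are in the sink from some common instant on. By (D1), every later test instant is certain, so $\epsilon$ is unsafe.

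Now suppose that all $A_t$ are singletons. The alarm is unreachable, so by (D2) only $\epsilon$ can be unsafe. Each worker has exactly one run that avoids the sink. Any other run agrees with this one up to the start of some round and is secret from then on. By (D1), the certain instants are therefore the $j\Lambda-1$ with $g(w)_j=1$ and $(z\,h(w))_j=0$. There are none if and only if \eqref{eq:bits} holds.
\end{proof}

\begin{mythm}\label{thm:undec}
Fix $K\geq0$. The following hold even for plants without unobservable cycles that have four events, one controllable and two others observable.
\begin{enumerate}[(i)]
\item Problem~\ref{p:1} is $\Pi^0_1$-complete.
\item Existence of a finite-state solution is $\Sigma^0_1$-complete.
\item Some plant has a solution but no computable solution.
\end{enumerate}
\end{mythm}
\begin{proof}
(i) Membership is Proposition~\ref{pro:compact}. By Lemmas~\ref{lem:word} and~\ref{lem:red}, for deterministic $\mathcal M$ the plant $G_{\mathcal M}$ has a solution if and only if $\mathcal M$ does not halt.

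(ii) Membership follows by enumerating and verifying finite-state supervisors. A finite-state solution for $G_{\mathcal M}$ exists if and only if \eqref{eq:word} has an ultimately periodic solution. Let $\mathcal M$ simulate a given deterministic machine while counting its steps, and enter a loop of configurations if that machine halts. Then $\mathcal M$ repeats a configuration exactly when the given machine halts. Apply Lemma~\ref{lem:word}.

(iii) Take two disjoint computably enumerable sets that no computable set separates. At stage $k$, let $\mathcal M$ guess the $k$th bit of a separating set, enumerate both sets for $k$ steps, and halt if its guesses are contradicted. Infinite computations exist, and a separating set is computable from each. A computable solution would give a computable infinite computation, which is impossible.
\end{proof}

The theorem also holds with a single initial state. Add a non-secret state with silent transitions to the four initial states. This uses additional silent events and shifts all test instants by one.

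\begin{mycol}
No computable function assigns to each instance of Problem~\ref{p:1} a number $M$ such that the existence of a horizon-$M$ solution implies solvability.
\end{mycol}
\begin{proof}
Existence of a horizon-$M$ solution is decidable \cite{cui}, so such a function would contradict Theorem~\ref{thm:undec}.
\end{proof}

\section{Synthesis in the Decidable Cases}\label{sec:dec}

The reduction uses an unobservable controllable event, two observable events, secret states on cycles, and the exact instant of a visit. We now show that each of these is needed. In this section $E_s=E_o$.

\subsection{Observable Control}
Assume $E_c\subseteq E_o$. Let $Q$ be the set of estimates of the uncontrolled plant, and let $f_{obs}$ be the partial transition function of its observer. A supervisor permits either all paths with a given observation or none. Hence $\Est_S(\alpha)=f_{obs}(X_0,\alpha)$ for feasible $\alpha$.

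For $W\subseteq Q$, define a graph $G_W$ on the pairs $(x,q)$, where $q\in W$ and $x$ is unobservably reachable from $q$. A transition $x\xrightarrow{\sigma}x'$ gives an edge to $(x',q)$ if $\sigma\notin E_o$. It gives an edge to $(x',f_{obs}(q,\sigma))$ if $\sigma\in E_o$ and $f_{obs}(q,\sigma)\in W$. Call $q\in W$ \emph{good in $W$} if
\begin{enumerate}[(a)]
\item $f_{obs}(q,\sigma)\in W$ whenever it is defined and $\sigma\notin E_c$;
\item every vertex $(x,q)$ has an outgoing edge;
\item for every $m\ge K$, some path of length $m$ leads from $q\times\{q\}$ to a vertex whose plant state is non-secret.
\end{enumerate}
Starting from $Q$, delete estimates that are not good in the current set, as long as there are any. Goodness is preserved when $W$ grows. So the result $W^*$ is the largest set whose members are all good in it, whatever the order of deletion.

\begin{mythm}\label{thm:obs}
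Suppose $E_c\subseteq E_o$. Problem~\ref{p:1} is solvable if and only if $X_0\in W^*$. In that case, disabling exactly the observer transitions that leave $W^*$ gives a solution whose behavior contains that of every solution. The problem is coNEXPTIME-complete.
\end{mythm}
\begin{proof}
($\Rightarrow$) Let $W$ be the set of estimates reached under a solution. Its members satisfy (a) by controllability, (b) by liveness, and (c) by safety. Hence $X_0\in W\subseteq W^*$. This also proves the claim about containment.

($\Leftarrow$) By (a), the stated rule disables only controllable events. Its closed loop is the reachable part of $G_{W^*}$, which is live by (b) and pre-opaque by (c).

\emph{Upper bound.} To certify unsolvability, guess a sequence of deletions ending with $X_0$, and a reason for each. The graph $G_W$ has at most $N=n2^n$ vertices. The set of vertices reachable in exactly $m$ steps determines the next such set. So if (c) fails, it fails for some $m<K+2^N$. This $m$ can be guessed in binary and checked by repeated squaring of the Boolean adjacency matrix. The total time is exponential.

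\emph{Lower bound.} Unsatisfiability of a 3-CNF formula whose clauses are described by a circuit is coNEXPTIME-complete \cite{succinct}. Following \cite{stockmeyer}, we encode assignments by residues: an integer $j$ makes variable $i$ true if the $i$th prime divides $j$. Every assignment is encoded by some $j\geq1$.

Define a rooted graph as follows. Its first edge selects a clause. The next edges simulate a deterministic polynomial-space computation of the three primes of that clause. A step counter pads this phase to the same exponential length for all clauses. From then on, the vertex stores the number $j$ of further steps modulo the three primes. A vertex of this last phase is accepting if $j$ falsifies the clause, and all earlier vertices are accepting. Vertices have polynomial length, edges and acceptance are given by polynomial-size circuits, and every reachable vertex has a successor. The formula is unsatisfiable if and only if
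\begin{quote}
$(*)$ for every $\ell\ge1$, some path of length $\ell$ from the root ends in an accepting vertex.
\end{quote}

Encode an edge by a block of $\Lambda>K+1$ bits, with $\Lambda$ polynomial. The block lists both endpoints and all gate values of the circuits, and its bit $\Lambda-1$ says whether the target is accepting. An infinite bit sequence encodes a path from the root if and only if it satisfies polynomially many constraints. Each constraint concerns at most three fixed positions, either in the first block or in every two consecutive blocks.

Take $E_c=\{0,1\}$ and $E_o=\{0,1,e\}$. The plant is the union of the following components, which have polynomial total size.
\begin{itemize}
\item The decoy, with both $0$ and $1$ in place of $o$.
\item For each constraint, a monitor with only secret states. It reads any bit sequence and enters the alarm when the constraint is violated.
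\item A component that reads any bit sequence, and is non-secret exactly after reading a $1$ as bit $\Lambda-1$ of a block.
\end{itemize}
Under a solution, liveness extends every feasible bit string to an infinite sequence with feasible prefixes. No monitor can reach the alarm, so this sequence encodes a path. By (D1), safety of $\epsilon$ at instant $\ell\Lambda-1$ then gives $(*)$. Conversely, if $(*)$ holds, permit exactly the prefixes of encodings of infinite paths from the root. This supervisor is live, and it is a solution by (D1) and (D2).
\end{proof}

\subsection{The Exact Boundary}

\begin{mythm}\label{thm:dich}
Fix finite sets $E_c$ and $E_o$, and let plants use any additional silent events. Problem~\ref{p:1} is decidable if and only if $E_c\subseteq E_o$ or $|E_o|\le1$.
\end{mythm}
\begin{proof}
($\Leftarrow$) By Theorem~\ref{thm:obs}, we may assume $E_o\subseteq\{o\}$. If the uncontrolled plant is pre-opaque, the answer is yes. Otherwise it has an unsafe observation $o^k$ with $k<2^n$, since safety depends only on the estimate. Control only removes runs, so $o^k$ is unsafe under every live supervisor for which it is feasible. A solution must therefore make $o^k$ infeasible. Only its decisions at $o^j$, $j<k$, then matter, and the finitely many choices can be verified.

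($\Rightarrow$) If neither condition holds, choose $c\in E_c\setminus E_o$ and distinct $o,e\in E_o$, and use $G_{\mathcal M}$. It does not matter whether $o$ and $e$ are controllable. Disabling $o$ after $o^k$ blocks the decoy, and disabling $e$ while the alarm is reachable blocks the alarm. Thus Lemma~\ref{lem:red} holds for all live supervisors.
\end{proof}

\subsection{Transient Secrets}

\begin{mythm}\label{thm:trans}
For transient secrets, every solvable instance of Problem~\ref{p:1} has a finite-state solution, and the problem is decidable.
\end{mythm}
\begin{proof}
Let $S$ be a solution. For a node $\beta$, let $Z(\beta)$ be the set of $x\in q_S(\beta)$ such that some run from $(x,\beta)$ avoids $X_S$. If $Z(\beta)=\emptyset$, fix a run $\rho_\beta$ from $\beta$, and let $m_\beta$ be its last secret instant.

Fix a node $\beta_0$. Call a node $\eta\succ\beta_0$ \emph{settled} if $|\eta|>|\beta|+m_\beta$ for all $\beta$ with $\beta_0\preceq\beta\prec\eta$ and $Z(\beta)=\emptyset$. Every state in the estimate of a child has a predecessor in the estimate of its parent. By K\"onig's lemma, every infinite branch of nodes is therefore the observation of a run. This run eventually avoids $X_S$. Hence only finitely many nodes on the branch have $Z=\emptyset$, and every infinite branch from $\beta_0$ contains a settled node. Cutting at the first settled nodes gives a finite tree, the \emph{piece} of $\beta_0$.

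For each occurring label $(q_S(\beta),Z(\beta))$, select one node with this label, together with its piece. Define a finite-state supervisor that starts in the piece selected for the label of $\epsilon$ and copies the decisions of $S$. At a settled leaf, it jumps to the root of the piece selected for that leaf's label.

Estimates are preserved, so this supervisor is live. Every state of $Z(\beta)$ still has a run avoiding $X_S$. To obtain it, follow such a run of $S$. If it reaches a settled leaf, it does so in the set $Z$ of that leaf, and the argument repeats. So nodes with $Z(\beta)\ne\emptyset$ are safe.

Let $\beta$ be a node of a piece, other than a settled leaf, with $Z(\beta)=\emptyset$. Paths of length at most $m_\beta$ from $\beta$ reach no settled leaf, so the certain instants up to $m_\beta$ are unchanged. The run $\rho_\beta$ either stays in the piece, or reaches a settled leaf after instant $m_\beta$, in the set $Z$ of that leaf. In both cases no instant after $m_\beta$ is certain. Thus $\beta$ remains safe.

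To decide the problem, search for a finite-state solution and run the procedure of Proposition~\ref{pro:compact} in parallel.
\end{proof}

\subsection{Trajectory Pre-Opacity}
Here we adapt the idea of \cite{chen,cui} of committing to information about the future. One number per state suffices for the entire infinite horizon.

A \emph{promise} is a map $\lambda:q\to\{0,\dots,K,\infty\}$, where $q\subseteq X$, with at least one finite value. A finite value $k$ asserts that some run from this state has no secret instant $m\ge k$. A \emph{move} from $\lambda$ consists of
\begin{itemize}
\item a decision $\gamma\in\Gamma$;
\item an extension $\bar\lambda$ of $\lambda$ to the set $\bar q$ of states reachable from $q$ by unobservable events of $\gamma$;
\item a promise $\lambda_\sigma$ on the set of $\sigma$-successors of $\bar q$, for each $\sigma\in\gamma\cap E_o$ for which this set is nonempty.
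\end{itemize}
We require three things of each $x\in\bar q$. It has a transition enabled by $\gamma$. If $\bar\lambda(x)=0$, then $x\notin X_S$. If $\bar\lambda(x)=k<\infty$, then some enabled transition leads to a state of value at most $\max(k-1,0)$. This value is read from $\bar\lambda$ after an unobservable event, and from $\lambda_\sigma$ after an observable event $\sigma$.

\begin{mythm}\label{thm:traj}
For $E_s=E_o$, existence of a live supervisor enforcing $K$-step trajectory pre-opacity is decidable in exponential time. If one exists, then one with at most $(K+3)^n$ states exists.
\end{mythm}
\begin{proof}
Let $U$ be the largest set of promises each of which has a move with all $\lambda_\sigma$ in $U$. There are at most $(K+3)^n$ promises and exponentially many moves, so $U$ is computable in exponential time. We show that a supervisor exists if and only if $U$ contains a promise on $X_0$.

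($\Rightarrow$) Give each pair $(x,\beta)$ the least $k\le K$ such that some run from it has no secret instant $m\geq k$, or $\infty$ if there is none. By trajectory pre-opacity, these values define a promise at every node. The first step of a run attaining the value supplies the required transition. So all these promises belong to $U$.

($\Leftarrow$) Fix one suitable move for each promise in $U$, and use the current promise as the supervisor's state. The supervisor is live, and the domain of its promise is the current estimate. Start from a state of finite value and follow the required transitions. From instant $K$ on the value is $0$, so the run is non-secret.
\end{proof}

\section{Secret Intention in a Task}\label{sec:task}

We turn to Problem~\ref{p:2}. The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(p(N))$ on inputs of size $N$, for some primitive recursive $p$ \cite{schmitz}. A problem complete for this class has no primitive recursive algorithm.

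\subsection{Shortening a Solution}
Let $S$ be completing. A node $\beta$ is \emph{open} if $q_S(\beta)\not\subseteq X_F$. Prefixes of open nodes are open. There are finitely many open nodes, since otherwise K\"onig's lemma would give a run avoiding $X_F$. A solution is \emph{minimal} if it has as few open nodes as possible. We also use the following fact.
\begin{enumerate}[(F)]
\item While the supervisor's observation is unchanged, a closed-loop path takes at most $n$ steps from states outside $X_F$.
\end{enumerate}
Indeed, a repeated state would give an enabled cycle outside $X_F$.

Let $I(\beta)$ be the set of estimates $\Est_S(\alpha)$, where $\alpha$ is feasible, $P_s(\alpha)=\beta$, and $\alpha$ is empty or ends in $E_s$. Its union is $q_S(\beta)$. For open nodes $\beta\prec\beta'$ with $I(\beta)=I(\beta')$, the \emph{graft} $S'$ of $\beta'$ onto $\beta$ is defined by $S'(\beta\eta)=S(\beta'\eta)$ for all $\eta$, and $S'=S$ elsewhere.

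\begin{mylem}\label{lem:graft}
The graft $S'$ is completing and has fewer open nodes. If $\alpha$ is feasible under $S'$ and $P_s(\alpha)\not\prec\beta$, then $\alpha$ has the same estimate and the same runs as some feasible observation under $S$.
\end{mylem}
\begin{proof}
Since $q_S(\beta)=q_S(\beta')$, the subtree at $\beta$ is replaced by a copy of its proper subtree at $\beta'$. This gives the first claim. If $P_s(\alpha)$ and $\beta$ are incomparable, nothing changes for $\alpha$. Otherwise write $\alpha=\alpha_1\alpha_2$, with $\alpha_1$ shortest such that $P_s(\alpha_1)=\beta$. The estimate of $\alpha_1$ is unchanged and lies in $I(\beta)=I(\beta')$. Choose $\alpha_1'$ witnessing its membership in $I(\beta')$. Then $\alpha_1'\alpha_2$ is the required observation.
\end{proof}

So a graft can only harm predictions made before $\beta$. For transient secrets, we show that this requires a new linear coincidence among boundedly many numbers.

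For $y\in q_S(\beta)$, put $B_\beta(y)=C_S(\{y\},\beta)$. This set has at most $n$ elements. The \emph{type} of $\beta$ consists of $I(\beta)$ and, for each $y$, the numbers $|B_\beta(y)|$ and $|B_\beta(y)\cap[0,K)|$. There are at most $2^{2^n}(n+1)^{2n}$ types.

List each $B_\beta(y)$ increasingly, and concatenate the lists in a fixed order of the states. This gives a vector $v(\beta)\in\mathbb Q^d$ with $d\le n^2$. The type determines $d$, the state to which each coordinate belongs, and which coordinates are smaller than $K$.

\begin{mylem}\label{lem:hyper}
Let the secret be transient, let $S$ be a minimal solution, and let $\beta$ be an open node of depth $i$. There is a family $\mathcal H(\beta)$ of at most
\[
\theta(i)=2^{n+2}n^4(ni+1)^2
\]
affine hyperplanes with the following property. For every open $\beta'\succ\beta$ of the same type, some $H\in\mathcal H(\beta)$ contains $v(\beta')$ but not $v(\beta)$.
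\end{mylem}
\begin{proof}
Put $L=ni$. A \emph{checkpoint} is a pair $(q,\eta)=(\Est_S(\alpha),P_s(\alpha))$ with $\alpha$ feasible and $\eta\prec\beta$. There are at most $i2^n$ checkpoints, and a graft onto $\beta$ does not change them.

Fix a checkpoint. A run from it \emph{crosses} if the supervisor's observation becomes $\beta$ and the state at that moment is outside $X_F$. Its prefix $t$ up to that moment is a \emph{crossing prefix}, and $y_t$ is the last state of $t$. By (F), $|t|\le L$. Let $N$ be the intersection of $\mathrm{sec}(\rho)$ over the non-crossing runs. If there are none, then $N=\mathbb N$; otherwise $|N|\le n$. Since $X_F$ is non-secret and is never left, a graft onto $\beta$ changes neither $N$ nor the crossing prefixes.

An instant $m$ is certain at this checkpoint if and only if $m\in N$ and every crossing prefix $t$ satisfies
\begin{equation}\label{eq:cross}
\begin{cases}
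t\text{ is secret at instant }m,&\text{if }m<|t|,\\
m-|t|\in B_\beta(y_t),&\text{if }m\ge|t|.
\end{cases}
\end{equation}
After the graft of $\beta'$ onto $\beta$, the same criterion holds with $B_{\beta'}$ in place of $B_\beta$.

Let $J$ be the union of $\{K,\dots,K+L\}$ and the finite sets $N$ of all checkpoints. Then $|J|\le 2^{n+1}(L+1)$. Let $\mathcal H(\beta)$ consist of the hyperplanes
\begin{align}
\xi_a&=m-\ell &&(m\in J,\ 0\le\ell\le L),\label{eq:h1}\\
\xi_a-\xi_b&=\ell &&(a\ne b,\ |\ell|\le L),\label{eq:h2}
\end{align}
where $a,b$ are coordinates and $\ell$ is an integer. There are at most $\theta(i)$ of them.

Suppose that $\beta'$ violates the claim, so that each of these hyperplanes through $v(\beta')$ also passes through $v(\beta)$. By minimality, the graft of $\beta'$ onto $\beta$ is not a solution. By Lemma~\ref{lem:graft}, it has a certain instant $m\ge K$ at some checkpoint. We show that this checkpoint is already unsafe under $S$, which is a contradiction.

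\emph{Case 1: $m\in J$.} For each crossing prefix $t$ with $|t|\le m$, some coordinate $a$ belonging to $y_t$ satisfies $v_a(\beta')=m-|t|$. By \eqref{eq:h1}, also $v_a(\beta)=m-|t|$. So $m$ is certain under $S$.

\emph{Case 2: $m\notin J$.} Then $m>K+L$. Since $m\in N$, the set $N$ is not finite, so all runs from the checkpoint cross. For each crossing prefix $t$, choose a coordinate $a(t)$ belonging to $y_t$ with
\[
|t|+v_{a(t)}(\beta')=m .
\]
If $a(t)=a(t')$, then $|t|=|t'|$. If $a(t)\neq a(t')$, then \eqref{eq:h2} gives $v_{a(t)}(\beta)-v_{a(t')}(\beta)=|t'|-|t|$. Hence $m^*=|t|+v_{a(t)}(\beta)$ does not depend on $t$. By \eqref{eq:cross}, $m^*$ is certain under $S$. Finally, $v_{a(t)}(\beta')>K$ and the types agree, so $m^*\ge K$.
\end{proof}

The constants in \eqref{eq:h1} can be very large, because they depend on other branches of the tree. Only the number of hyperplanes will matter.

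\subsection{Decidability for Transient Secrets}
The next proof is an affine form of the descending-chain argument used for polynomial programs and polynomial automata \cite{seidl,benedikt}. Its last step is the usual bound on controlled lexicographic descent; see \cite{figueira}.

\begin{mythm}\label{thm:upper}
For transient secrets, Problem~\ref{p:2} is in ACKERMANN. A finite-state solution can be computed whenever a solution exists.
\end{mythm}
\begin{proof}
Let $\beta_0\prec\dots\prec\beta_D$, with $|\beta_i|=i$, be open nodes of a minimal solution. We construct finite lists $\mathcal L_i$ of pairs (type, nonempty affine subspace) with the following invariant. For every $j\ge i$, some $(\tau,V)\in\mathcal L_i$ is such that $\beta_j$ has type $\tau$ and $v(\beta_j)\in V$.

The list $\mathcal L_0$ contains the full space for each type. To obtain $\mathcal L_{i+1}$, take a pair $(\tau,V)$ that covers $\beta_i$. Replace it by all pairs $(\tau,V\cap H)$ such that $H\in\mathcal H(\beta_i)$, $v(\beta_i)\notin H$ and $V\cap H\neq\emptyset$. Lemma~\ref{lem:hyper} preserves the invariant. Each new subspace omits $v(\beta_i)\in V$, so its dimension is smaller than that of $V$.

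Count the members of $\mathcal L_i$ of dimension $n^2,\dots,1,0$, in this order. The resulting vectors decrease strictly in the lexicographic order. Their entries are at most
\[
b(i)=2^{2^n}(n+1)^{2n}+i\,\theta(i).
\]
Define increasing functions by $R_{-1}(i)=i+1$ and
\[
R_k(i)=R_{k-1}^{(b(i)+1)}(i),
\]
where the superscript denotes iteration. We claim that if the counts of all dimensions above $k$ are constant from index $i$ to index $j$, then $j<R_k(i)$. For $k=-1$ this follows from strict descent. For $k\geq0$, the count of dimension $k$ does not increase on this interval and starts at no more than $b(i)$. So the interval splits into at most $b(i)+1$ intervals to which the claim for $k-1$ applies.

Consequently $D<R_{n^2}(0)$. This number is obtained by $n^2+1$ levels of iteration, with $b$ elementary in $n$ and $i$. It is therefore at most $\mathrm{Ack}(p(n))$ for a primitive recursive $p$.

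Nodes of depth at least $R_{n^2}(0)$ are not open. Enabling all events there preserves liveness, completion and safety. It thus suffices to enumerate and verify the supervisors that enable everything from this depth on. The time needed is elementary in $R_{n^2}(0)$ and the input size.
\end{proof}

\subsection{The Complexity of Hiding the Completion Time}

\begin{mythm}\label{thm:lower}
For every fixed $K$, Problem~\ref{p:2} is ACKERMANN-hard, even for an arrival secret consisting of one state, with $E_s=\{o\}$ and $E_o=\{o,e\}$.
\end{mythm}
\begin{proof}
A \emph{reset counter system} has counters $1,\dots,d$ and a finite set $T$ of transitions $(p,\mathit{op},p')$ between control states. An operation increments a counter, decrements a positive counter, or resets a counter to zero. Deciding whether a control state $p_f$ is reachable from $p_0$ with zero counters is ACKERMANN-hard \cite{schnoebelen,schmitz}. By adding a new final state, we assume that $p_f\neq p_0$ and that only an increment enters $p_f$. If $t\in T$ does not reset counter $i$, let $\delta_i(t)\in\{-1,0,1\}$ be its effect on that counter.

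The supervisor will spell a computation backwards. Its \emph{letters} are the events of $E_c=T\cup\{\$\}$, and nobody observes them. The plant has the following parts.

\emph{Common states.} The only secret state $x_S$ has a silent transition to the only goal state $x_F$, which has an $e$-loop. A trap has an $o$-loop. An exit state $x_*$ has silent paths of lengths one and two to $x_S$.

\emph{Control flow.} For each control state $p$, there is a state $\mu_p$ with a silent transition to $\mu'_p$. The initial state is $\mu_{p_f}$. The transitions from $\mu'_p$ are $\mu'_p\xrightarrow{a}\mu_{p,a}$, one for each letter $a$. From $\mu_{p,a}$, every letter other than $a$ leads to the trap. The event $o$ leads from $\mu_{p,a}$ to $\mu_{p'}$ if $a=(p',\mathit{op},p)$, to $x_*$ if $a=\$$ and $p=p_0$, and to the trap otherwise.

\emph{Selection of a counter.} There are transitions
\[
\mu_p\xrightarrow{e}\nu_1\xrightarrow{e}\cdots\xrightarrow{e}\nu_d,\qquad \nu_i\xrightarrow{o}s_i .
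\]
Every $\mu_p$ also has a silent transition to $x_*$.

\emph{Counter $i$.} The state $s_i$ has silent transitions to $l_i$ and $r_i$. Let $t\in T$ be a letter that does not reset $i$. There is a cycle at $l_i$ consisting of $t$, then $1+\delta_i(t)$ silent steps, then $o$. There is a cycle at $r_i$ consisting of $t$, one silent step, and $o$. The letter $\$$ and each reset of $i$ instead start paths to $x_S$. After the letter, these have $K+1$ silent steps from $l_i$, and $K$ silent steps from $r_i$.

Consider a completing supervisor. While the control-flow part is active, liveness at $\mu'_p$ requires at least one enabled letter, and the trap excludes two. This part cannot run forever. So the decisions at $\epsilon,o,\dots,o^L$ spell
\[
t_L,\ t_{L-1},\ \dots,\ t_1,\ \$
\]
for some path $t_1\cdots t_L$ from $p_0$ to $p_f$ in the control graph. Conversely, each such path gives a completing supervisor, if only $\$$ is enabled afterwards.

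Let $\mathrm{val}_i(j)\in\mathbb Z$ be the value of counter $i$ after $t_1\cdots t_j$, with decrements allowed below zero. For $0\leq k<L$, the observation $o^ke^io$ has estimate $\{s_i\}$. The coming letters are $t_j,\dots,t_1,\$$, where $j=L-k-1$. There are exactly two runs from $s_i$. Both read these letters up to the first reset of $i$ or $\$$. Each visits $x_S$ once, at an instant at least $K$, and the two instants differ by $1+\mathrm{val}_i(j)$. So this observation is unsafe exactly when $\mathrm{val}_i(j)=-1$.

($\Rightarrow$) Under a solution, $\mathrm{val}_i(j)\ne-1$ for all $i$ and all $j<L$. A first negative value would be $-1$, and $t_L$ is an increment. Hence $t_1\cdots t_L$ is a valid computation reaching $p_f$.

($\Leftarrow$) Take a valid computation and its supervisor. A feasible observation $o^ke^io^{k'}$ with $i,k'\geq1$ has estimate $\{s_i\}$ or $\{l_i,r_i\}$. As above, its two secret instants differ by $1+\mathrm{val}_i(j)>0$ for some $j$. (For $k=L$, take $j=0$.) An observation $o^k$ is safe because $x_*$ can be reached silently and offers two different secret instants. Every other feasible observation ends in $e$, and its estimate contains $x_F$. So the supervisor is a solution.
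\end{proof}

The additional event $e$ lets the intruder examine each counter separately. Without additional sensors, the complexity drops.

\begin{mythm}\label{thm:exp}
For arrival secrets and $E_s=E_o$, Problem~\ref{p:2} is in EXPTIME.
\end{mythm}
\begin{proof}
The \emph{completion time} of a run is its first instant in $X_F$. A node is unsafe exactly when all runs from it have the same completion time and this time exceeds $K$. Take a minimal solution. Let $\lo(\beta)$ and $\hi(\beta)$ be the least and greatest completion times from $\beta$, and put $\Delta=n2^n$. Here $I(\beta)=\{q_S(\beta)\}$.

\emph{Step 1: if $|\beta|\ge2^n$, then $\hi(\beta)-\lo(\beta)\le\Delta$.} Suppose not. Then $\beta$ is open. Graft repeatedly between equal estimates on the branch to $\beta$, until the copy of $\beta$ has depth less than $2^n$. Only its proper ancestors can have become unsafe. By (F), a run from the copy with completion time $T$ extends backwards to a run from any such ancestor with completion time in $[T,T+\Delta]$. The runs attaining $\lo(\beta)$ and $\hi(\beta)$ thus give different completion times at every ancestor. We obtain a solution with fewer open nodes, a contradiction.

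\emph{Step 2: open nodes have depth $2^{O(n^2)}$.} Let $\beta_0\prec\dots\prec\beta_D$ be open, with $|\beta_i|=i$. The numbers $\hi(\beta_i)$ are positive and strictly decreasing. By Step 1, $\lo(\beta_i)>0$ for $2^n\le i\le D-\Delta$. For such $i$, the \emph{profile} of $\beta_i$ records its estimate and, for each state in it, the least and greatest completion times minus $\lo(\beta_i)$. There are at most $\Pi=(\Delta+2)^{2n}$ profiles.

Suppose $D>(2^n+\Delta+2)(\Pi+1)$. Then some $\beta_i$ shares its profile with more than $2^n+\Delta$ later nodes $\beta_j$. The shifts $s_j=\hi(\beta_i)-\hi(\beta_j)$ are positive and distinct. Graft $\beta_j$ onto $\beta_i$, and consider $\eta\prec\beta_i$. Among the runs from $\eta$ through $\beta_i$, the least and greatest completion times both drop by $s_j$. The other runs are unchanged.

For $\eta$ to become unsafe, these two times must originally have a common value $T_\eta>K$. Since $\eta$ was safe, we can fix a run avoiding $\beta_i$ with completion time $T'_\eta\ne T_\eta$. Then $\eta$ becomes unsafe only if $s_j=T_\eta-T'_\eta$. By Step 1, the ancestors of depth at least $2^n$ exclude only shifts up to $\Delta$. The others exclude at most $2^n$ shifts in total. Some graft is therefore a solution, contradicting minimality.

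\emph{Step 3: the algorithm.} By Step 2 and (F), all completion times have a computable bound $2^{O(n^2)}$. A \emph{summary} is an estimate together with the least and greatest completion times of each of its states, within this bound. The summary of a node determines its safety. It is itself determined by the estimate, the decision, and the summaries of the children.

Start with the zero summaries of the nonempty subsets of $X_F$. Repeatedly add every safe summary obtained from an estimate, a decision, and available summaries for all children. Allow a decision only if its unobservable reach contains no deadlock and no unobservable cycle outside $X_F$. Each derivation describes a solution from its estimate, and a minimal solution gives a derivation. So we accept if a summary on $X_0$ is derived. There are exponentially many summaries and combinations.
\end{proof}

\subsection{Tasks with Recurrent Secrets}
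The transience assumption in Theorem~\ref{thm:upper} cannot be omitted.

\begin{mypro}
For arbitrary secrets, Problem~\ref{p:2} is undecidable, even when $E_s=E_o=\{o\}$.
\end{mypro}
\begin{proof}
Let $\mathcal M$ be deterministic with halting state $p_h$. Add to the pairs of Section~\ref{sec:undec} a letter $\$$ with the pair $(p_h,p_h)$. Then $\mathcal M$ halts if and only if, for some $w\in A^*\$$, one of $g(w)$ and $z\,h(w)$ is a prefix of the other. Indeed, after complete configurations are cancelled as in Lemma~\ref{lem:word}, the rest of $g(w)$ is a prefix of a reachable configuration and contains $p_h$. Conversely, a halting computation gives such a $w$.

Make the letters controllable and unobservable. Every component now operates in rounds that start with a letter, contain one $o$, and are otherwise silent. A different letter immediately after the first leads to a trap. The round of $\$$ ends in the goal state. The trap and the goal state have $o$-loops.

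The workers keep their round lengths, their secret markings and the initial path for $z$. There are two decoys, both secret exactly at the test instants before completion. All their rounds have length $\Lambda\max_a|g(a)|$. The event $o$ is the second step of a round in one decoy and the third in the other.

The completing supervisors are those that spell some $w\in A^*\$$, one letter per round. After a nonempty observation, either the estimate contains the two decoys one step apart, or it contains the goal state. Such an observation is safe. From the start, the earliest completion time is $\Lambda\min(|g(w)|,|z\,h(w)|)$, and no instant from then on is certain. So $\epsilon$ is safe exactly when \eqref{eq:bits} holds on the common length of the two words, that is, when one is a prefix of the other.
\end{proof}

\section{Conclusion}\label{sec:con}
We answered the synthesis question of \cite{yangyin} for deterministic public supervisors that share the intruder's observations. The two notions of pre-opacity have similar verification procedures but behave very differently under control. Enforceability of trajectory pre-opacity is decidable in exponential time. Enforceability of instant pre-opacity is undecidable, and we determined exactly which fixed sets of controllable and observable events restore decidability. For tasks with transient secrets and public sensors, synthesis is decidable and Ackermann-complete.

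We have not determined the complexity of Problem~\ref{p:1} for transient secrets. Supervisors that have private sensors or make private random choices are also outside our results.

\end{document}
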